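# A Random Matrix Analysis of Trained Fourier Features: The $n^{2/3}$ Critical Window and a Universal Law for the Double Descent Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on $2N$ frozen random Fourier features has a singular test error when $2N$ equals the number $n$ of samples. This article determines what replaces the singularity when the frequencies are trained together with the output weights. For plain gradient flow run to convergence, the transition takes place in a window $|2N-n|=O(n^{2/3})$. Throughout this window the network interpolates, and its test error is of order $n^{1/3}$. We find the exact leading term. Up to explicit scale factors, it is given by one function that does not depend on the data, the labels or the learning rates. The two tails of this function have a universal amplitude ratio $2.448\ldots$, which we identify through the Catalan numbers. The data are deterministic, and need only be bounded and non-degenerate.

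## 1 Introduction

Double descent [3] is best understood in models whose features are frozen, such as random Fourier feature (RFF) regression [2]. For data $X\in\mathbb R^{p\times n}$ and frequencies $W\in\mathbb R^{N\times p}$, let $\Sigma_X(W)\in\mathbb R^{2N\times n}$ stack $\cos(WX)$ on top of $\sin(WX)$. Given labels $y$, a test set $(\hat X,\hat y)$ of size $\hat n$, and output weights $\beta\in\mathbb R^{2N}$, put
$$
E_{\rm train}=\tfrac1n\|y-\Sigma_X(W)^\top\beta\|^2,\qquad E_{\rm test}=\tfrac1{\hat n}\|\hat y-\Sigma_{\hat X}(W)^\top\beta\|^2 .
$$
Liao, Couillet and Mahoney [1] computed both errors for Gaussian $W$ and ridge-regularized $\beta$, with $n,p,N$ large and comparable. They found two phases separated by $2N=n$, and interpreted the peak of the test error as a phase transition. They also suggested that such an analysis could reach neural networks beyond the neural tangent kernel limit.

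In a neural network the frequencies move. We therefore study the gradient flow
$$
\dot\beta=-\tfrac12\nabla_\beta E_{\rm train},\qquad \dot W=-\tfrac\eta2\nabla_W E_{\rm train},\tag{1}
$$
started at a matrix $W_0$ with independent $\mathcal N(0,1)$ entries. Plain gradient flow is the case $\eta=1$.

The model now has $N(p+2)$ parameters, so counting gives no reason for anything to happen at $2N=n$. We show that the transition survives, and we solve it. For explicit constants $\kappa,h,\psi$ computed from the data, the test error at convergence is
$$
E_{\rm test}\approx\frac{\kappa\psi}{\varepsilon}\,\mathcal F\Big(\frac{2N-n}{n\varepsilon}\Big),\qquad \varepsilon=\Big(\frac{\eta\kappa h}{n}\Big)^{1/3},\tag{2}
$$
where $\mathcal F$ is a universal function.

### 1.1 Warm-up: The Origin of the Exponent $1/3$

The following heuristic is not used in the proofs. At $2N=n$, the singular values of $\Sigma_X/\sqrt n$ have roughly constant density near zero, the *hard edge*. By time $t$, the frozen flow has fitted the directions with singular value above $\varepsilon=t^{-1/2}$. Thus $E_{\rm train}\approx\varepsilon$ and $\|\beta\|^2\approx1/\varepsilon$.

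Under (1), the matrix $\Sigma_X/\sqrt n$ moves at speed $(\eta/n)\|\beta\|E_{\rm train}^{1/2}\approx\eta/n$. This motion matters once $\eta t/n\approx\varepsilon$, that is, when $\varepsilon^3\approx\eta/n$. The change in the features is then as large as the singular values that govern the test error, so it cannot be treated as a perturbation. For $\eta=1$, the flow must be followed for a time of order $n^{2/3}$.

### 1.2 Our Main Contributions

1. We prove a deterministic equivalent for anisotropically penalized RFF regression at the threshold, with a ridge that vanishes as $n$ grows (Theorem 1). It shows that the geometry of the data acts on the hard edge through a few scalars.
2. We construct the universal scaling functions and determine their tails (Theorem 2). The tails describe a continuous transition from a lazy phase to a phase in which the features must move.
3. We obtain the exact training error, test error and frequency displacement of the nonlinear flow (1) in the critical window, including at infinite time (Theorem 3). This is the main result.

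### 1.3 Related Work

**Frozen features.** Exact errors of random feature regression are given in [1, 4, 5, 6, 7]. Our resolvent computation builds on the leave-one-out method of [4] and its two-column version in [1]. The slow growth of the test error at the threshold was studied in [8], and dynamical critical scaling for linear and random feature models in [9].

**Trained networks.** In the neural tangent kernel limit [10], training reduces to a linear model. Wang et al. [11] prove global convergence of first-layer training when the width is a sufficiently large multiple of the sample size, without determining the test error. Ba et al. [12] analyze one gradient step on Gaussian data. Bordelon and Pehlevan [13] derive mean-field equations for linear networks at proportional width and bounded time, and our equations (5) have the same type of memory terms. Spigler et al. [14] relate the peak in trained networks to jamming. We know of no earlier work that gives the window, height or shape of the peak for (1).

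**Random matrix theory.** Local laws for sample covariance matrices with dependent coordinates appear in [15, 16]. The property that deterministic matrices act as scalars on a narrow spectral window is known as eigenstate thermalization [17]. We derive the version needed here from a single-resolvent estimate, by convexity.

**Optimization.** We use two standard ideas: the conservation law of linear networks [18], and the control of path length by a lower bound on the Jacobian [19].

### 1.4 Organization of the Paper

Section 2 states the results and Section 3 discusses them. Section 4 concludes, and the proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entry-wise product. The letters $\sigma,\tau$ range over $\{\cos,\sin\}$. Positive constants $c,C$ do not depend on $n$, and $a\asymp b$ means $c\le a/b\le C$.

## 2 Main Technical Results

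Let $\bar X=[X,\hat X]$ have columns $x_i$, and set $\mu_i=e^{-\|x_i\|^2/2}$. Vectors and matrices indexed by these columns are split into a training block, numbered 1, and a test block, numbered 2. In particular $\mu=(\mu^{(1)},\mu^{(2)})$.

**Assumption 1.** The data are deterministic and satisfy the following.

1. $\|\bar X\|\le C$, $\ \hat n\asymp n$, and $\|y\|^2+\|\hat y\|^2\le Cn$.
2. The training points have $\|x_i\|\ge c$ and $|x_i^\top x_j|\le(1-c)\|x_i\|\|x_j\|$ for $i\neq j$.
3. The distance from $y$ to the line $\mathbb R\mu^{(1)}$ is at least $c\sqrt n$.

The first item follows the normalization of [1]. For data of equal norms, the third says that the labels are not almost constant.

Let $G=X^\top X$. For $w\sim\mathcal N(0,I_p)$, define
$$
K_\sigma=\mathbb E[\sigma(\bar X^\top w)\sigma(\bar X^\top w)^\top],\qquad H_\sigma=G\circ\mathbb E[\sigma'(X^\top w)\sigma'(X^\top w)^\top].
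$$
Thus $[K_{\cos}]_{ij}=\mu_i\mu_j\cosh(x_i^\top x_j)$ and $[K_{\sin}]_{ij}=\mu_i\mu_j\sinh(x_i^\top x_j)$. Mixed cosine–sine expectations vanish by parity.

There are unique positive weights with $\theta_{\cos}+\theta_{\sin}=1$ such that
$$
\Phi=\sum_\sigma\theta_\sigma K_\sigma\quad\text{satisfies}\quad \frac{\theta_\sigma}{n}\operatorname{tr}\big([K_\sigma]_{11}\Phi_{11}^{-1}\big)=\frac12\quad\text{for both }\sigma.\tag{3}
$$
Put $H=\sum_\sigma\theta_\sigma H_\sigma$ and $\Phi_{2|1}=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}$. The data enter our formulas through four numbers:
$$
\kappa=\tfrac1ny^\top\Phi_{11}^{-1}y,\qquad \varphi=\tfrac1n\operatorname{tr}\Phi_{11}^{-1},\qquad h=\tfrac1n\operatorname{tr}(H\Phi_{11}^{-1}),\qquad \psi=\tfrac1{\hat n}\operatorname{tr}\Phi_{2|1}.
$$
Lemma 4 justifies (3) and shows that $\kappa,\varphi,h\asymp1$ and $\psi\le C$. Moreover, $\psi\asymp1$ if item 2 of Assumption 1 holds for all columns of $\bar X$. Define $\varepsilon$ by (2).

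**Assumption 2.** As $n\to\infty$:

1. $\eta=o(n)$, and $\eta\ge n^{-\xi}$ for some fixed $\xi<1/2$;
2. $(2N-n)/(n\varepsilon)\to s\in\mathbb R$;
3. $\varepsilon\|\beta(0)\|^2\to0$ in probability.

The last item allows $\beta(0)=0$, and also independent $\mathcal N(0,1/N)$ entries.

### 2.1 Asymptotic Deterministic Equivalent at the Threshold

We magnify the hard edge by setting
$$
\ell=\varepsilon\sqrt{n/\varphi},\qquad A=\frac{\Sigma_X(W_0)}{\ell},\qquad \hat A=\frac{\Sigma_{\hat X}(W_0)}{\sqrt{\hat n}},\qquad \mathsf y=\sqrt{\frac{\varphi}{\kappa\varepsilon n}}\;y .
$$
Let $P_\sigma$ project $\mathbb R^{2N}$ onto the block $\sigma$. Write
$$
\langle B\rangle=\frac{\operatorname{tr}(B\Phi_{11}^{-1})}{\operatorname{tr}\Phi_{11}^{-1}},\qquad g_s(\lambda)=\frac{\sqrt{s^2+4\lambda}-s}{2}.
$$

**Theorem 1 (Equivalent at the threshold).** Suppose Assumptions 1 and 2 hold. Let $B$ be deterministic and symmetric with spectrum in $[c,C]$. Let $\omega_\sigma\in[c,C]$ and $\gamma\in\{0\}\cup[c,C]$ be deterministic. Define
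$$
F(B,\omega,\gamma)=\min_{b\in\mathbb R^{2N}}\Big\{\|B^{-1/2}(\mathsf y-A^\top b)\|^2+\sum_\sigma\omega_\sigma\|P_\sigma b\|^2+\gamma\|\hat A^\top b\|^2\Big\}.
$$
Then, with $\bar\omega=\sum_\sigma\theta_\sigma\omega_\sigma+\gamma\psi$,
$$
F(B,\omega,\gamma)-\frac{g_s(\langle B\rangle\bar\omega)}{\langle B\rangle}\to0\quad\text{in probability}.
$$

*Proof.* See Appendix A.

**Remark 1.** The two parameters $(\delta_{\cos},\delta_{\sin})$ of [1] diverge at the threshold. Their ratio remains, and $\theta_\sigma$ is asymptotically proportional to $1/\delta_\sigma$.

### 2.2 The Universal Scaling Functions

Consider the measure on $[0,\infty)$ given by
$$
\nu_s(dx)=\max(-s,0)\,\delta_0(dx)+\frac{\sqrt{(4x-s^2)_+}}{2\pi x}\,dx,\qquad\text{for which}\quad\int\frac{\nu_s(dx)}{x+\lambda}=\frac{g_s(\lambda)}{\lambda}.\tag{4}
$$
It has infinite mass, so we introduce a cutoff $L$. Put
$$
\langle\rho,\rho'\rangle_1=\int_{[0,L]}\rho\rho'\,d\nu_s,\qquad\langle f,f'\rangle_2=\int_{[0,L]}xff'\,d\nu_s .
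$$
For $x\in[0,L]$, consider the equations
$$
\begin{aligned}
\partial_tf_t(x)&=\rho_t(x)+\int_0^t\langle\rho_t,\rho_u\rangle_1\,f_u(x)\,du,\qquad f_0=0,\\
\rho_t(x)&=1-xf_t(x)-\int_0^t\langle f_t,f_u\rangle_2\,\rho_u(x)\,du .
\end{aligned}\tag{5}
$$

**Theorem 2 (Scaling functions).** The system (5) has a unique continuous solution for all $t\ge0$. For $t\in(0,\infty]$, the following limits exist and are finite:
$$
\mathcal E(s,t)=\lim_{L\to\infty}\langle\rho_t,\rho_t\rangle_1,\qquad \mathcal F(s,t)=\lim_{L\to\infty}\langle f_t,f_t\rangle_2,
$$
$$
\mathcal M(s,t)=\lim_{L\to\infty}\Big(\int_0^t\!\!\int_0^t\langle f_u,f_v\rangle_2\langle\rho_u,\rho_v\rangle_1\,du\,dv\Big)^{1/2}.
$$
Write $\mathcal F(s)=\mathcal F(s,\infty)$ and $\mathcal M(s)=\mathcal M(s,\infty)$. Then:

1. For every $s$, we have $\mathcal E(s,\infty)=0$, $\mathcal F(s)>0$ and $\mathcal M(s)>0$.
2. As $s\to+\infty$, we have $s\mathcal F(s)\to1$ and $\mathcal M(s)\asymp s^{-2}$.
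3. As $s\to-\infty$, we have $|s|\mathcal F(s)\to c_*$ and $\mathcal M(s)\asymp|s|$.

Here, with $\mathrm C_k=\frac1{k+1}\binom{2k}{k}$,
$$
c_*=\sum_{k\ge0}\frac{\mathrm C_kz_*^k}{k!}\approx2.448,\qquad\text{where $z_*>0$ solves}\quad\sum_{k\ge0}\frac{\mathrm C_kz_*^{k+1}}{(k+1)!}=1 .
$$

*Proof.* See Appendix B.

### 2.3 Asymptotic Training and Test Performance

**Theorem 3 (The critical window of the trained network).** Suppose Assumptions 1 and 2 hold. With probability tending to one, the flow (1) converges to a point with $E_{\rm train}=0$. Moreover, for each fixed $t\in(0,\infty]$, the state of the flow at time $\varphi t/\varepsilon^2$ satisfies, in probability,
$$
\frac{\varphi}{\kappa\varepsilon}E_{\rm train}\to\mathcal E(s,t),\qquad \varepsilon E_{\rm test}-\kappa\psi\,\mathcal F(s,t)\to0,
$$
$$
\frac\varepsilon\kappa\|\beta\|^2\to\mathcal F(s,t),\qquad \frac{\sqrt h}{\varepsilon\sqrt n}\|W-W_0\|_F\to\mathcal M(s,t).
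$$

*Proof.* See Appendix C.

**Remark 2.** For plain gradient flow, $\varepsilon\asymp n^{-1/3}$. The window has width of order $n^{2/3}$, and so does the relevant training time. When $\psi\asymp1$, the final test error is of order $n^{1/3}$.

## 3 Discussion and Practical Implications

### 3.1 Two Phases of Learning

Frozen features correspond to dropping both integrals in (5). Then $f_t=(1-e^{-tx})/x$, and the final curve is $1/|s|$, which is symmetric and singular. Training the frequencies makes the curve finite. It leaves the right tail unchanged and multiplies the left tail by $c_*$. Thus, in the left tail, slowly trained frequencies give about $2.45$ times the test error of frozen ones, whatever the data.

The transition also has an order parameter, $m=\|W(\infty)-W_0\|_F/\sqrt n$. With $d=2N/n-1$, Theorems 2 and 3 give:

| | Left tail | $d=0$ | Right tail |
|---|---|---|---|
| Order of $m$ | $\lvert d\rvert$ | $(\eta/n)^{1/3}$ | $(\eta/n)\,d^{-2}$ |
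| $E_{\rm test}/(\kappa\psi)$ | $c_*/\lvert d\rvert$ | $\mathcal F(0)/\varepsilon$ | $1/d$ |

On the right, the displacement is proportional to the learning rate. On the left, its order does not depend on the learning rate. This is the pattern of a continuous transition with external field $\eta/n$. The exponents $1,3,2$ satisfy Widom's relation $2=1\cdot(3-1)$.

The tails are limits $s\to\pm\infty$ taken after $n\to\infty$. We make no claim for $2N/n$ fixed away from one, or for $\eta\asymp n$.

### 3.2 Impact of Training-test Similarity

The test set enters only through $\psi$. This is the mean posterior variance at the test points of a Gaussian process with kernel $\Phi$, observed at the training points. It vanishes when $\hat X=X$. Similarity therefore changes the height of the peak, and leaves its shape and width unchanged.

### 3.3 Other Nonlinearities

The proofs use only that $\sigma'$ and $\sigma''$ are bounded, that mixed expectations vanish, and that the conclusions of Lemma 4 hold. They therefore also cover an ordinary two-layer network with one non-polynomial activation having bounded first and second derivatives, on unit-norm data. In that case $2N$ is replaced by $N$, $\Phi=K_\sigma$, $H=H_\sigma$, and $\mu=\mathbb E\,\sigma(\bar X^\top w)$. Lemma 4 follows in the same way from the Hermite expansions of $\sigma$ and $\sigma'$. The functions $\mathcal E,\mathcal F,\mathcal M$ are unchanged.

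## 4 Conclusion

The threshold $2N=n$ remains a critical point when the Fourier frequencies are trained. Near it, the nonlinear network is described to leading order by the single system (5), for all data satisfying Assumption 1. It remains open to find the full test error curve below the threshold, and to decide whether deeper networks have the same exponents.

## Appendix A. Proof of Theorem 1

An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-D})$ for every $D$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le n^aZ$ w.o.p. for every $a>0$. Our bounds are uniform in $k$ and in deterministic vectors. All variables below have polynomially bounded moments, so the bounds pass to expectations. By Assumption 2,
$$
\vartheta=1/(\varepsilon\sqrt n)
$$
is at most a negative power of $n$.

When $\gamma=0$, delete the test block everywhere. Let $w_k$ be the rows of $W_0$. Put $\Omega=\operatorname{diag}(\omega_{\cos},\omega_{\sin})$, $\gamma'=n\gamma/\hat n$, and
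$$
U_k=[\cos(\bar X^\top w_k),\ \sin(\bar X^\top w_k)],\qquad S=\frac1n\sum_kU_k\Omega^{-1}U_k^\top,
$$
$$
\Lambda=\operatorname{diag}(\varepsilon^2B/\varphi,\ I/\gamma'),\qquad Q=(S+\Lambda)^{-1}.
$$
Solving the quadratic problem gives
$$
F(B,\omega,\gamma)=\frac{\varepsilon}{\kappa n}\,y^\top Q_{11}y.\tag{6}
$$
Let $Q_{-k}$ omit the $k$-th frequency. Set $D_k=\frac1nU_k^\top Q_{-k}U_k$ and $R_k=(\Omega+D_k)^{-1}$. The Woodbury identity gives
$$
Q_{-k}-Q=\tfrac1nQ_{-k}U_kR_kU_k^\top Q_{-k},\qquad \Omega^{-1}U_k^\top Q=R_kU_k^\top Q_{-k}.\tag{7}
$$

Let $\Xi=I+\mu\mu^\top$. The matrix $U_k$ is a $C$-Lipschitz function of $w_k$ with mean $[\mu,0]$. For a centered $C$-Lipschitz image $u$ of a standard Gaussian vector, [20] gives
$$
\mathbb P\big(|u^\top Zu-\mathbb E\,u^\top Zu|\ge t\big)\le2\exp\big(-c\min(t^2/\|Z\|_F^2,\ t/\|Z\|)\big).
$$
Combine this with Gaussian concentration for linear forms. For $v$ and $Z$ independent of $w_k$, the vector $U_k^\top v$ has conditional sub-Gaussian norm at most $C\|\Xi^{1/2}v\|$, and
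$$
\big\|U_k^\top ZU_k-\operatorname{diag}(\operatorname{tr}K_\sigma Z)\big\|\prec\|\Xi^{1/2}Z\Xi^{1/2}\|_F.\tag{8}
$$

Bilinear forms of $\Sigma_{\bar X}(W_0)$ in unit vectors are $C$-Lipschitz in $W_0$. A net argument therefore gives
$$
\|\Sigma_{\bar X}(W_0)-\mathbb E\Sigma_{\bar X}(W_0)\|\le C\sqrt n\quad\text{w.o.p.}\tag{9}
$$
On this event, averaging the cosine rows gives $(\mu^\top v)^2\le C(v^\top Sv+\|v\|^2)$ for all $v$. The same holds with one frequency removed. Hence, w.o.p.,
$$
\|\Xi^{1/2}Q\Xi^{1/2}\|+\|\Xi^{1/2}Q_{-k}\Xi^{1/2}\|\le C\varepsilon^{-2}.\tag{10}
$$

**Step 1: Orders of magnitude.** Put $\delta_\sigma=\frac1n\operatorname{tr}K_\sigma Q$ and $q=\frac1n\operatorname{tr}Q$. By (9), all but one eigenvalue of $S+\Lambda$ are bounded, so $q\ge c$ w.o.p. Since $Q_{-k}-Q$ has rank at most two, (8) and (10) give
$$
\|D_k-\operatorname{diag}(\delta_\sigma)\|\prec\vartheta\sqrt q.\tag{11}
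$$
Taking the trace of $SQ=I-\Lambda Q$ and using (7), we obtain the exact identity
$$
\frac{2N-n}{n}+\frac{\varepsilon^2}{\varphi n}\operatorname{tr}BQ_{11}=\frac1n\sum_k\operatorname{tr}\Omega R_k+\frac1n\operatorname{tr}(I-Q_{22}/\gamma').\tag{12}
$$

Suppose first that $\gamma=0$. Lemma 4 and the bound $\mu^\top Q\mu/n\le C\vartheta^2$ give $\delta_\sigma\asymp q$. The three remaining terms of (12) are then $O(\varepsilon)$, of order $\varepsilon^2q$, and of order $1/q$. This forces $q\asymp1/\varepsilon$.

For $\gamma>0$, we have $\|Q_{22}\|\le\gamma'$ and
$$
Q_{11}=\big(\tfrac1n\Sigma_X^\top P^{-1}\Sigma_X+\Lambda_{11}\big)^{-1},\qquad P=\sum_\sigma\omega_\sigma P_\sigma+\gamma\hat A\hat A^\top .
$$
By (9), $P$ is bounded below by $cI$, and above by $CI$ plus a rank-one matrix. A rank-one change alters $\frac1n\operatorname{tr}Q_{11}$ by at most $C\vartheta^2$. Monotonicity in $P$ and the case $\gamma=0$ thus give $q\asymp1/\varepsilon$ again. By Lemma 4(a) and (11), in both cases and w.o.p.,
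$$
\delta_\sigma\asymp1/\varepsilon,\qquad\|D_k\|\le C/\varepsilon,\qquad\|R_k\|\le C\varepsilon .
$$

**Step 2: Concentration.** We use the following consequence of Burkholder's inequality. If, for each $k$, a variable $Y$ is within $O_\prec(a)$ of a variable independent of $w_k$, then $Y-\mathbb EY\prec a\sqrt n$.

By (7) and (10), $v^\top(Q_{-k}-Q)v\prec(n\varepsilon)^{-1}v^\top Q_{-k}v$. Applying the principle to $\log v^\top Qv$ gives
$$
v^\top Qv=(1+O_\prec(\vartheta))\,\mathbb E\,v^\top Qv.\tag{13}
$$

Next, $\operatorname{tr}K_\sigma(Q_{-k}-Q)=\operatorname{tr}R_kD_k'$, where $D_k'=\frac1nU_k^\top Q_{-k}K_\sigma Q_{-k}U_k$ has norm $O_\prec(\varepsilon^{-3})$. By (8) and (10), $D_k'$ is within $O_\prec(\vartheta\varepsilon^{-5/2})$ of a matrix independent of $w_k$. The same holds for $R_k$ with error $O_\prec(\vartheta\varepsilon^{3/2})$. The principle, with $a=\vartheta\varepsilon^{-3/2}/n$, gives $\delta_\sigma-\mathbb E\delta_\sigma\prec\vartheta^2\varepsilon^{-1/2}$. Together with (11), this yields
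$$
\|R_k-\bar R\|\prec\vartheta\varepsilon^{3/2},\qquad\bar R=\big(\Omega+\operatorname{diag}(\mathbb E\delta_\sigma)\big)^{-1}.\tag{14}
$$

**Step 3: The mean resolvent.** Put $\Psi=\frac Nn\sum_\sigma\bar R_{\sigma\sigma}K_\sigma$ and $\bar Q=(\Psi+\Lambda)^{-1}$. By Lemma 4(a), $\Psi\preceq C\varepsilon\Xi$ and $\varepsilon\Xi\preceq C\bar Q^{-1}$. The resolvent identity and (7) give
$$
\mathbb EQ-\bar Q=-\bar Q\Psi\,\mathbb E[Q_{-1}-Q]-\tfrac Nn\bar Q\,\mathbb E\big[U_1(R_1-\bar R)U_1^\top Q_{-1}\big].
$$
For a unit vector $v$, write $\alpha=v^\top\bar Qv$ and $\alpha'=\mathbb E\,v^\top Qv$. Then
$$
\|U_1^\top\bar Qv\|\prec\sqrt{\alpha/\varepsilon},\qquad\|U_1^\top Q_{-1}v\|\prec\sqrt{\alpha'}/\varepsilon,\qquad\|U_1^\top Q_{-1}\Psi\bar Qv\|\prec\varepsilon^{-3/2}\sqrt\alpha .
$$
With (7) and (14), these give $|\alpha'-\alpha|\prec\vartheta\sqrt{\alpha\alpha'}$. By (13),
$$
v^\top Qv=(1+O_\prec(\vartheta))\,v^\top\bar Qv,\qquad\text{and in particular}\quad v^\top Qv\le C/\varepsilon\ \text{ w.o.p.}\tag{15}
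$$
Summing over eigenvectors extends the relative estimate to $\operatorname{tr}ZQ$ for every deterministic $Z\succeq0$.

**Step 4: The weights.** Write $\Psi=\varepsilon\zeta\Phi'$, where $\Phi'=\sum_\sigma\theta'_\sigma K_\sigma$ and $\sum_\sigma\theta_\sigma'=1$. By Step 1, $\zeta\asymp1$ and $\theta'_\sigma\asymp1$. Let $M=[-\Phi'_{21}\Phi_{11}'^{-1},\ I]$.

Use the coordinates $v=(v_1,0)+M^\top v_2$. In them, $\Phi'$ becomes $\operatorname{diag}(\Phi'_{11},\Phi'_{2|1})$. By Lemma 4(b), $\Psi+\Lambda$ becomes $(1+O(\varepsilon))\operatorname{diag}(\varepsilon\zeta\Phi'_{11},I/\gamma')$ as a quadratic form. Hence, in the same sense,
$$
\bar Q=(1+O(\varepsilon))\Big[\frac1{\varepsilon\zeta}\operatorname{diag}(\Phi_{11}'^{-1},0)+\gamma'M^\top M\Big].\tag{16}
$$
It follows that $\varepsilon\zeta\,\mathbb E\delta_\sigma=\frac1n\operatorname{tr}([K_\sigma]_{11}\Phi_{11}'^{-1})+o(1)$. By definition, $\varepsilon\zeta\theta'_\sigma(\omega_\sigma+\mathbb E\delta_\sigma)=N/n$. Thus $\theta'$ solves (3) up to $o(1)$. Lemma 4(c) gives $\theta'=\theta+o(1)$, so $\Phi'=(1+o(1))\Phi$ as quadratic forms. This relation passes to Schur complements.

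**Step 5: The test block.** Let $E$ be the inclusion of the test coordinates. We evaluate $T=\frac1n\operatorname{tr}(MSQE)$ in two ways.

First, the nuclear norm of $Q_{12}$ is at most $(\operatorname{tr}Q_{11}\operatorname{tr}Q_{22})^{1/2}\le Cn\varepsilon^{-1/2}$. From $SQ=I-\Lambda Q$ we get
$$
T=\tfrac1n\operatorname{tr}(I-Q_{22}/\gamma')+O(\varepsilon^{3/2}).
$$
Second, (7) gives $T=\frac1n\sum_k\operatorname{tr}R_kD_k''$, with $D_k''=\frac1nU_k^\top Q_{-k}EMU_k$. By (10) and Lemma 4(b), $\|\Xi^{1/2}Q_{-k}EM\Xi^{1/2}\|\le C/\varepsilon$, and likewise for $Q$. Therefore
$$
D_k''=\operatorname{diag}\big(\tfrac1n\operatorname{tr}MK_\sigma QE\big)+O_\prec(\vartheta).
$$
The diagonal entries are $O(\varepsilon^{-1/2})$ by Cauchy–Schwarz. Using (14) and $M\Phi'=[0,\Phi'_{2|1}]$, we find
$$
T=\tfrac{\varepsilon\zeta}{n}\operatorname{tr}(\Phi'_{2|1}Q_{22})+O_\prec(\varepsilon\vartheta).
$$
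In particular, the positive semidefinite matrix $I-Q_{22}/\gamma'$ has trace $O(n\varepsilon)$. We may thus replace $Q_{22}$ by $\gamma'I$ in the last display. The last term of (12) is consequently $\varepsilon\zeta\gamma\psi+o(\varepsilon)$.

**Step 6: Conclusion.** Insert (14)–(16) and Step 5 into (12), and divide by $\varepsilon$:
$$
s+\langle B\rangle/\zeta=\zeta\bar\omega+o(1).
$$
Solving this quadratic gives $\langle B\rangle/\zeta=g_s(\langle B\rangle\bar\omega)+o(1)$. Finally, (6), (15) and (16) give $F=1/\zeta+o(1)$ w.o.p. ∎

## Appendix B. Proof of Theorem 2

Let $\mathcal H_1,\mathcal H_2$ be the Hilbert spaces defined by $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$. Let $\mathcal A:\mathcal H_1\to\mathcal H_2$ send each function to itself. Its adjoint is multiplication by $x$. For a rate $\chi\in(0,1]$, consider
$$
\dot f=(\mathcal A+\mathcal D)\rho,\qquad\dot{\mathcal D}=\chi\,f\otimes\rho,\qquad\rho=1-(\mathcal A+\mathcal D)^*f,\tag{17}
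$$
with $f_0=0$ and $\mathcal D_0=0$. Here $(f\otimes\rho)\rho'=\langle\rho,\rho'\rangle f$, and $\mathcal D$ carries the Hilbert–Schmidt norm. This is a gradient flow, with
$$
-\tfrac12\tfrac{d}{dt}\|\rho\|^2=\|\dot f\|^2+\chi\|f\|^2\|\rho\|^2.\tag{18}
$$
It therefore has a unique global smooth solution.

For $\chi=1$, eliminating $\mathcal D$ gives (5) in $\mathcal H_2\times\mathcal H_1$. Once the inner products are known, (5) is a linear Volterra system for each $x\in[0,L]$. Its unique solution is smooth in $(t,x)$ and represents the solution of (17). This proves existence and uniqueness. The expression defining $\mathcal M$ is $\|\mathcal D_t\|$.

Differentiation verifies the conservation law
$$
(\mathcal A+\mathcal D)(\mathcal A+\mathcal D)^*=x+\chi f\otimes f.\tag{19}
$$
With $u=(\mathcal A+\mathcal D)1\in\mathcal H_2$, we obtain
$$
\dot f=u-(x+\chi\|f\|^2)f,\qquad\dot u=\chi\big(\|\rho\|^2+\langle\dot f,f\rangle\big)f .\tag{20}
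$$
Thus $\ddot f=-(x+\chi\|f\|^2)\dot f-\chi\langle\dot f,f\rangle f+\chi\|\rho\|^2f$. Since $x\ge s^2/4$ on $\mathcal H_2$,
$$
\tfrac d{dt}\|\dot f\|\le-\tfrac{s^2}4\|\dot f\|+\chi\|\rho\|^2\|f\|.\tag{21}
$$

**Lemma 1 (A priori bounds).** There are $t_0,L_0,c,C>0$, depending only on $s$, such that for $L\ge L_0$ and $\chi\in(0,1]$:

(a) For $t\le t_0$, $\ \|f_t\|^2+\int_0^t\|\rho\|^2\le C\sqrt t$. Also $\int_0^{t_0}\|\dot f\|\le C$.

(b) For $t\ge t_0$, $\ \|f_t\|\ge c$, $\ \|\mathcal D_t\|\le C$ and $\|\rho_t\|\le Ce^{-c\chi t}$.

*Proof.* We have
$$
g^L(\lambda):=\min_f\big\{\|1-\mathcal A^*f\|^2+\lambda\|f\|^2\big\}=\int_{[0,L]}\frac{\lambda\,d\nu_s}{x+\lambda}\ \uparrow\ g_s(\lambda)\quad\text{as }L\to\infty.
$$

(a) Fix $t\le1$. Let $f^\circ$ be the minimizer for $\lambda=1/t$, and put $\rho^\circ=1-(\mathcal A+\mathcal D)^*f^\circ$. Along the flow, the derivative of $\|f-f^\circ\|^2$ is
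$$
2\langle\rho^\circ-\rho,\rho\rangle\le\|\rho^\circ\|^2-\|\rho\|^2.
$$
As long as $\|\mathcal D\|\le1$, we have $\|\rho^\circ\|^2\le2g_s(1/t)$. Also $\|f^\circ\|^2\le tg_s(1/t)\le C\sqrt t$. Integration gives the first bound. That bound implies $\|\mathcal D_t\|\le C\chi t$, so the condition $\|\mathcal D\|\le1$ persists up to some $t_0$.

Since $\|\rho\|$ decreases, $\|\rho_t\|^2\le Ct^{-1/2}$. By (18), $\int_t^{2t}\|\dot f\|\le\sqrt t\,\|\rho_t\|\le Ct^{1/4}$. Summing over dyadic $t$ gives the second bound.

(b) For $t\ge t_0$ we have $\|\rho_t\|\le C_1$. Hence
$$
g^L(\lambda)\le2C_1^2+(2\|\mathcal D_t\|^2+\lambda)\|f_t\|^2.
$$
Choose $\lambda$ and $L_0$ with $g^{L_0}(\lambda)\ge2C_1^2+1$. Then $\|f_t\|\ge c/(1+\|\mathcal D_t\|)$. By (18),
$$
-\tfrac d{dt}\|\rho\|\ge\chi\|f\|^2\|\rho\|=\|f\|\,\|\dot{\mathcal D}\|.
$$
Thus $\log(1+\|\mathcal D_t\|)$ increases by at most $C_1/c$ after $t_0$. This bounds $\mathcal D$, then bounds $\|f\|$ from below, and then gives the decay of $\rho$. ∎

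**Existence of the limits.** Take $\chi=1$. By (18), $\int_t^{t+1}(\|\dot f\|+\|\dot{\mathcal D}\|)\le C\|\rho_t\|$. So $f_t$ and $\mathcal D_t$ converge exponentially fast, uniformly in $L\geq L_0$.

Let $L<L'$. Extended by zero, the solution with cutoff $L$ solves the system with cutoff $L'$ up to the error $e_2=-1_{(L,L']}$ of Lemma 5. This error satisfies
$$
|e_2|_w^2\le\int_{(L,\infty)}\frac{d\nu_s}{1+x}\le\frac{2}{\pi\sqrt L}.
$$
By Lemma 5 and the uniform convergence in time, $(f,\mathcal D)$ is Cauchy as $L\to\infty$, uniformly on $[0,\infty]$. Likewise $\rho$ is Cauchy in $L^2(dt)$.

By (21) and Lemma 1, $\|\dot f\|$ is bounded on compact subsets of $(0,\infty)$, uniformly in $L$. By (18), the functions $\|\rho_t\|^2$ are equi-Lipschitz there, so they converge pointwise to a continuous limit.

Lemma 1(b) gives $\mathcal E(s,\infty)=0$ and $\mathcal F(s)>0$. Suppose $\mathcal D_\infty\to0$ as $L\to\infty$. Testing (19) on compactly supported functions would give $f_\infty\to0$, a contradiction. This proves item 1.

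**Rescaling.** For $s\ne0$, substitute $x=s^2x'$, $t=t'/s^2$ and $f=f'/s^2$. This gives (17) with parameter $\operatorname{sign}(s)$ and rate $\chi=|s|^{-3}$. In the new variables,
$$
|s|\mathcal F(s)=\lim_L\|f_\infty\|^2,\qquad\mathcal M(s)/|s|=\lim_L\|\mathcal D_\infty\|.
$$
We let $\chi\to0$, with all bounds uniform in $L$. Note that $\nu_{-1}=\delta_0+\nu_1$. Expanding (4) at $\lambda=0$ gives
$$
\int x^{-k-1}\,d\nu_1=\mathrm C_k.\tag{22}
$$

**The case $s=1$.** Here $\|\mathcal A\rho\|\ge\|\rho\|/2$. While $\|\mathcal D\|\le1/4$, (18) gives $\|\rho_t\|\le Ce^{-t/16}$ for $t\ge t_0$. Then $f$ is bounded and $\|\mathcal D\|\le C\chi$. For small $\chi$, these bounds therefore hold for all times.

Apply Lemma 5 with the reference path $f^0_t=(1-e^{-tx})/x$, $\rho^0_t=e^{-tx}$, $\mathcal D^0=0$. On bounded time intervals the error is $O(\chi)$. The exponential tails then give
$$
\|f_\infty-1/x\|\to0,\qquad\Big\|\chi^{-1}\mathcal D_\infty-\int_0^\infty f^0_t\otimes\rho^0_t\,dt\Big\|\to0 .
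$$
The last operator has a positive kernel, and its norm has a finite positive limit as $L\to\infty$. With (22), this proves item 2.

**The case $s=-1$.** By Lemma 1, $\chi\int_0^\infty\|\rho\|^2\le C$, and $\|\dot f\|\le C$ at some time in $[t_0/2,t_0]$. Integrating (21) from that time gives
$$
\int_0^t\|\dot f\|\le C+4\chi\int_0^t\|\rho\|^2\|f\|.
$$
By Gronwall's inequality, $\sup_t\|f_t\|\le\int_0^\infty\|\dot f\|\le C$.

Put $z_t=2\chi\int_{t_0}^t\|\rho\|^2\le C$. By (20), $\|u_{t_0}-1\|\le C\chi$, and for $t\ge t_0$,
$$
\dot u=\frac{\dot z}{2x}\,u+\Big[\chi\langle\dot f,f\rangle f-\frac{\dot z}{2x}\big(\dot f+\chi\|f\|^2f\big)\Big].
$$
Since $x\ge1/4$ and $\dot z\le C\chi$, the norm of the bracket has time integral $O(\chi)$. Hence $\|u_\infty-e^{z/(2x)}\|\le C\chi$, where $z=z_\infty$.

At $t=\infty$ we have $\rho=0$ and $\dot f=0$. Thus $f=u/(x+\chi\|f\|^2)$ and $\langle1,1\rangle_1=\langle f,u\rangle_2$. Since $\|1/x\|\le1$ in $\mathcal H_2$, Cauchy–Schwarz gives
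$$
\int_{[0,L]}(e^{z/x}-1)\,d\nu_1=1+O(\chi),\qquad\|f_\infty\|^2=\int_{[0,L]}\frac{e^{z/x}}{x}\,d\nu_1+O(\chi).
$$
Let $L\to\infty$ and then $\chi\to0$. By (22), $z\to z_*$ and $\|f_\infty\|^2\to c_*$.

Finally, $\rho_\infty=0$ at the atom $x=0$ gives $1\le\|\mathcal D_\infty\|\|f_\infty\|$. With Lemma 1(b), $\|\mathcal D_\infty\|\asymp1$. This proves item 3. ∎

## Appendix C. Proof of Theorem 3

Limits of random quantities in this appendix are in probability, as $n\to\infty$.

### C.1 The rescaled flow

Measure time in units of $\varphi/\varepsilon^2$. Put $b=\sqrt{\varepsilon/\kappa}\,\beta$ and $V=(W-W_0)/\ell$. We give $V$ the Frobenius norm and call its rows $v_k$. Write $b_k=(b_k^{\cos},b_k^{\sin})$ and $z_k=X^\top w_k$. Define
$$
\Delta(V)=\frac{\Sigma_X(W_0+\ell V)-\Sigma_X(W_0)}{\ell},\qquad[J(b,V)r]_k=\sum_\sigma b_k^\sigma\,X\big(\sigma'(z_k+\ell X^\top v_k)\circ r\big).
$$
Since $\langle H\rangle=h/\varphi$, the choice of $\varepsilon$ turns (1) into
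$$
\dot b=(A+\Delta(V))r,\qquad r=\mathsf y-(A+\Delta(V))^\top b,\qquad\dot V=\langle H\rangle^{-1}J(b,V)r.\tag{23}
$$
Moreover, $E_{\rm train}=\kappa\varepsilon\|r\|^2/\varphi$.

Write $J(b)=J(b,0)$. Let $\Delta_0$ be the linearization of $\Delta$ at zero. The row $(k,\sigma)$ of $\Delta_0(V)$ is $\sigma'(z_k)\circ X^\top v_k$, so $\Delta_0(V)^\top b=J(b)^\top V$. The maps $\Delta$ and $\Delta_0$ are $C$-Lipschitz, and $\|J(b,V)\|\le C\|b\|$. For $\|V\|\le R$,
$$
\|J(b,V)-J(b)\|\le C\pi_R(b),\qquad\pi_R(b)^2:=\sup_{\|V\|\le R}\sum_k\|b_k\|^2\min(1,\ell^2\|v_k\|^2).\tag{24}
$$
By (9) and $\|\mu^{(2)}\|\le C\|\mu^{(1)}\|$, w.o.p. all $b$ satisfy
$$
\|\hat A^\top b\|\le C(\|b\|+\varepsilon\|A^\top b\|).\tag{25}
$$
We use the weak norms $|e|_w=\|(I+A^\top A)^{-1/2}e\|$ on $\mathbb R^n$ and $|e|_w=\|(I+AA^\top)^{-1/2}e\|$ on $\mathbb R^{2N}$.

### C.2 Vectors at the hard edge

For a function $f$, put $r[f]=f(A^\top A)\mathsf y$ and $b[f]=A\,r[f]$. We call these *edge vectors* if $f$ is a fixed function that is continuous on $[0,L]$ and zero beyond $L$. We call them *resolvent vectors* if $f(x)=1/(x+\lambda)$ for a fixed $\lambda>0$. For an edge vector $v$,
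$$
|\langle e,v\rangle|\le\sqrt{1+L}\,|e|_w\|v\|.\tag{26}
$$

**Lemma 2 (Matrices act as scalars).** For edge vectors, the following hold.

(a) $\langle r[f],r[f']\rangle\to\langle f,f'\rangle_1$ and $\langle b[f],b[f']\rangle\to\langle f,f'\rangle_2$. Also $|\mathsf y-r[1_{[0,L]}]|_w^2\le L^{-1/2}$ with probability tending to one.

(b) For deterministic symmetric $B$ of bounded norm,
$$
|(B-\langle B\rangle)r[f]|_w\to0,\qquad|(P_\sigma-\theta_\sigma)b[f]|_w\to0,\qquad|(\hat A\hat A^\top-\psi)b[f]|_w\to0 .
$$

*Proof.* (a) Let $\nu^{(n)}$ be the spectral measure of $A^\top A$ at $\mathsf y$. Theorem 1 with $B=\lambda I$, $\omega_\sigma=1$ and $\gamma=0$ gives $\int(x+\lambda)^{-1}d\nu^{(n)}\to g_s(\lambda)/\lambda$. The functions $(1+x)/(x+\lambda)$ span a dense subspace of $C([0,\infty])$. Hence $\nu^{(n)}/(1+x)\to\nu_s/(1+x)$ weakly on $[0,\infty]$. As $\nu_s$ has no atom at $L$, (a) follows.

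We also obtain a *density principle*. If $g$ is a linear combination of the functions $1/(x+\lambda)$, then
$$
\|r[f-g]\|^2+\|b[f-g]\|^2\to\int(1+x)(f-g)^2\,d\nu_s ,
$$
and the right side can be made arbitrarily small. In addition, $\varepsilon\|A^\top b[f-g]\|=O(\varepsilon\|\mathsf y\|)=O(\sqrt\varepsilon)$.

(b) By the density principle and (25), it suffices to treat resolvent vectors. Let $Z_0,Z_1$ be positive definite, let $Z_{1/2}$ be their average, and put $v_i=Z_i^{-1}a$ for a vector $a$. Then
$$
a^\top Z_0^{-1}a+a^\top Z_1^{-1}a-2a^\top Z_{1/2}^{-1}a=\sum_{i=0,1}\|Z_i^{1/2}(v_i-v_{1/2})\|^2.\tag{27}
$$
Fix a small $c>0$. We use three choices:

- $a=\mathsf y$, $\ Z_0=A^\top A+\lambda$, $\ Z_1-Z_0=c(B-\langle B\rangle)$;
- $a=A\mathsf y$, $\ Z_0=AA^\top+\lambda$, $\ Z_1-Z_0=c(P_\sigma-\theta_\sigma)$;
- $a=A\mathsf y$, $\ Z_0=AA^\top+\lambda$, $\ Z_1-Z_0=c(\hat A\hat A^\top-\psi)$.

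In the first case $a^\top Z_i^{-1}a$ is a value of $F$. In the other two it is $\|\mathsf y\|^2$ minus a value of $F$. In each case $\langle B\rangle$ and $\bar\omega$ are the same for $i=0,\frac12,1$. By Theorem 1, the left side of (27) tends to zero.

The three matrices $Z_i$ are comparable as quadratic forms, using (25) in the last case. Since $(Z_1-Z_0)v_0=2Z_{1/2}(v_0-v_{1/2})$, we conclude that $|(Z_1-Z_0)v_0|_w\to0$. ∎

**Lemma 3 (The frequency Jacobian).** Let $r,r'\in\mathbb R^n$ and $b,b'\in\mathbb R^{2N}$ be edge vectors, and fix $R$. Then:

(a) $\pi_R(b)\to0$;

(b) $\|J(b)^\top J(b')-\langle b,b'\rangle H\|\to0$;

(c) $|\Delta_0(J(b')r')^\top b-\langle H\rangle\langle b,b'\rangle r'|_w\to0$;

(d) $|\Delta_0(J(b')r')\,r-\langle H\rangle\langle r,r'\rangle b'|_w\to0$.

*Proof.* It suffices to prove (a) and the following two limits for resolvent vectors:
$$
\Big\|J(b)^\top J(b')-\sum_\sigma\langle P_\sigma b,b'\rangle H_\sigma\Big\|\to0,\tag{28}
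$$
$$
\Big\|\Delta_0(J(b')r')r-\sum_\sigma(r^\top H_\sigma r')P_\sigma b'\Big\|\to0.\tag{29}
$$
Indeed, these expressions are bounded multilinear maps, and $\pi_R$ is a seminorm dominated by the Euclidean norm. The density principle therefore extends the three limits to edge vectors. Lemma 2(b) and (26) then give (b), (c) and (d).

*Removing frequencies.* Let $r=r[1/(x+\lambda)]$, $b=Ar$ and $a_k=\sqrt n\,b_k$. Use Appendix A with $B=\lambda I$, $\Omega=I$ and $\gamma=0$, so that $r=\varepsilon^2Q\mathsf y/\varphi$.

Let $m=\lceil\log^2n\rceil$. For $I\subset\{1,\dots,m\}$, let $r^{-I}$ omit the frequencies in $I$. The estimates of Appendix A apply to these reduced models, because $m=o(n\varepsilon)$. By (10), (15) and Cauchy–Schwarz, w.o.p.,
$$
\|\Xi^{1/2}r^{-I}\|\le C,\qquad|v^\top r^{-I}|\le C\sqrt\varepsilon\,\|v\|\quad\text{for each deterministic }v.\tag{30}
$$
In particular $\|r^{-I}\|_\infty\le C\sqrt\varepsilon$.

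By (7), $r^{-k}-r=\frac1nQ_{-k}U_kR_kU_k^\top r^{-k}$. Since $\|\Xi^{1/2}Q_{-k}U_k\|^2\le Cn\varepsilon^{-3}$, one removal changes $\Xi^{1/2}r$ by $O_\prec((n\varepsilon)^{-1/2})$. The same bound holds for $m$ removals.

Also by (7), $a_k=\varepsilon^{-1}\sqrt\varphi\,R_kU_k^\top r^{-k}$. For $k\in I$, the vector $r^{-k}-r^{-I}$ is independent of $w_k$. With (14), we obtain
$$
a_k=\Gamma U_k^\top r^{-I}+O_\prec(\vartheta)\quad(k\in I),\tag{31}
$$
where $\Gamma=\sqrt\varphi\,\bar R/\varepsilon$ is deterministic, diagonal and bounded.

*Proof of (a).* By (30) and (31), $\mathbb E\|a_k\|^4\le C$. Hence
$$
\pi_R(b)^2\le\ell R\Big(\sum_k\|b_k\|^4\Big)^{1/2}=O_{\mathbb P}(\varepsilon).
$$

*Proof of (29).* Fix $\sigma,\tau$, and define
$$
Y(w)=\operatorname{diag}(\sigma'(X^\top w))\,G\,\operatorname{diag}(\tau'(X^\top w))-1_{\sigma=\tau}H_\sigma .
$$
Then $\mathbb EY=0$ and $\|Y\|\le C$. With $a'_k=\sqrt n\,b_k'$, we must show that $\frac1n\sum_k\|a'_k\|^2(r^\top Y(w_k)r')^2\to0$.

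By exchangeability and Cauchy–Schwarz, it is enough to show that $r^\top Y(w_1)r'\to0$ in $L^4$. Remove the first frequency from $r$ and $r'$, at cost $O_\prec(\vartheta)$. By (30), the resulting function of $w_1$ is centered and $C\sqrt\varepsilon$-Lipschitz. Gaussian concentration finishes the proof.

*Proof of (28).* We must show that $\|\frac1N\sum_ka_k^\sigma a_k'^\tau Y(w_k)\|\to0$. By exchangeability and convexity, its expectation is at most that of the same average over $I=\{1,\dots,m\}$.

Condition on the frequencies outside $I$. Let $q,q'$ be the vectors $r^{-I}$ associated with $b,b'$. By (31), we may replace $a_k^\sigma a_k'^\tau$ by a bounded deterministic multiple of $\phi(w_k)$, where
$$
\phi(w)=\big(\sigma(X^\top w)^\top q\big)\big(\tau(X^\top w)^\top q'\big),\qquad\mathbb E\phi^2\le C .
$$
The summands are now independent. For $n\times n$ matrices $Z_k$ and independent signs $\epsilon_k$, the matrix Khintchine inequality [21] gives $\mathbb E\|\sum\epsilon_kZ_k\|\le C(\log n\sum\|Z_k\|^2)^{1/2}$. By symmetrization, the average is within $C\sqrt{\log n/m}$ of $\mathbb E[\phi Y]$ in expected norm.

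It remains to bound $\mathbb E[\phi Y]$. For unit vectors $v,v'$, the gradient of $v^\top Y(w)v'$ is $X\varrho$, where
$$
\varrho=\sigma''\circ v\circ G(\tau'\circ v')+\tau''\circ v'\circ G(\sigma'\circ v),\qquad\|\varrho\|_{\ell^1}\le C .
$$
We use the Gaussian covariance identity $\operatorname{Cov}(\phi,\phi')=\int_0^1\mathbb E\langle\nabla\phi(w),\nabla\phi'(w^{(t)})\rangle\,dt$, where $w^{(t)}$ is a copy of $w$ with correlation $t$. It gives $\|\mathbb E[\phi Y]\|\le C\,\mathbb E\|X^\top\nabla\phi\|_\infty$. By the product rule and Cauchy–Schwarz, it suffices to show that $\|G(\sigma'(X^\top w)\circ q)\|_\infty\to0$ in $L^4$, and likewise for $(\tau,q')$.

By (30), each coordinate of this vector has mean $O(\sqrt\varepsilon)$. The $j$-th coordinate is $Cl_j$-Lipschitz in $w$, where $l_j^2=\sum_iG_{ji}^2q_i^2$. We have $\sum_jl_j^2\le C$ and $\max_jl_j^2\le C\varepsilon$. The centered coordinates therefore have total fourth moment at most $C\sum_jl_j^4\le C\varepsilon$. ∎

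### C.3 Finite rescaled times

Fix $T$ and a large $L$. Let $(f_t,\rho_t)$ solve (5), extended by zero beyond $L$. Define
$$
\tilde b_t=b[f_t],\qquad\tilde r_t=r[\rho_t],\qquad\tilde V_t=\langle H\rangle^{-1}\int_0^tJ(\tilde b_u)\tilde r_u\,du .
$$
The limits in Lemma 2(a) are uniform over $t\le T$, since $f$ and $\rho$ are smooth. By Appendix B, with probability tending to one, the quantities $\|\tilde b_t\|$, $\|\tilde V_t\|$ and $\int_0^T\|\tilde r\|^2$ are bounded by a constant $C_0$ independent of $L$. Put $R=C_0+1$.

By (5), this path solves (23) up to the following errors, in the notation of Lemma 5:
$$
\begin{aligned}
e_1&=\int_0^t\langle\rho_t,\rho_u\rangle_1\tilde b_u\,du-\Delta(\tilde V_t)\tilde r_t,\\
e_2&=r[1_{[0,L]}]-\mathsf y+\Delta_0(\tilde V_t)^\top\tilde b_t-\int_0^t\langle f_t,f_u\rangle_2\tilde r_u\,du,\\
e_3&=(\Delta-\Delta_0)(\tilde V_t)^\top\tilde b_t,\qquad e_4=C\pi_R(\tilde b_t)\|\tilde r_t\|.
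\end{aligned}
$$
The row $(k,\sigma)$ of $(\Delta-\Delta_0)(\tilde V_t)$ has norm at most $C\|\tilde v_k\|\min(1,\ell\|\tilde v_k\|)$. By Minkowski's inequality,
$$
\|(\Delta-\Delta_0)(\tilde V_t)\|_F\le C\int_0^t\pi_R(\tilde b_u)\|\tilde r_u\|\,du .
$$
For fixed $L$ and $T$, all integrands here are bounded on an event of probability tending to one. We may therefore integrate the limits of Lemmas 2 and 3 in time.

Lemma 3(a) shows that $e_3$ and $e_4$ vanish in $L^2(dt)$. Lemma 3(a,d) does the same for $|e_1|_w$. Lemma 3(c), applied with $f_t$ and with $\partial_tf_t$, does the same for $|\dot e_2|_w$. Finally, $|e_2(0)|_w^2\le L^{-1/2}$, and $\|b_0\|\to0$ by Assumption 2. Lemma 5 now gives, with probability tending to one,
$$
\sup_{t\le T}\big(\|b_t-\tilde b_t\|^2+\|V_t-\tilde V_t\|^2\big)+\int_0^T\|r-\tilde r\|^2\le C_TL^{-1/2}.\tag{32}
$$

For the reference path, Lemma 2, Lemma 3(b) and (26) give
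$$
\|\tilde b_t\|^2\to\langle f_t,f_t\rangle_2,\qquad\langle H\rangle\|\tilde V_t\|^2\to\|\mathcal D_t\|^2,\qquad\|\hat A^\top\tilde b_t\|^2-\psi\|\tilde b_t\|^2\to0 .
$$
Letting $L\to\infty$ proves the claims on $\beta$ and $W$ at finite $t$.

For the training error, $\|r_t\|^2$ is decreasing. It therefore lies between its averages over short intervals after and before $t$. By (32) and the continuity of $\mathcal E(s,\cdot)$, we get $\|r_t\|^2\to\mathcal E(s,t)$.

For the test error, the Lipschitz bound on the test features gives
$$
\sqrt{\varepsilon E_{\rm test}/\kappa}=\|\hat A^\top b_t\|+O\big(\sqrt\varepsilon+\varepsilon\|V_t\|\|b_t\|\big).
$$
By (23), $\varepsilon\|A^\top b_t\|\le\varepsilon(\|\mathsf y\|+\|r_t\|+C\|V_t\|\|b_t\|)\to0$. Also $\varepsilon\|A^\top\tilde b_t\|\to0$. Thus (25) yields
$$
\|\hat A^\top(b_t-\tilde b_t)\|\le C\|b_t-\tilde b_t\|+o_{\mathbb P}(1).\tag{33}
$$
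Together with (32), this proves the claim on $E_{\rm test}$.

### C.4 Infinite time

Fix a small $\alpha>0$. Using Lemma 1(b) and (32), choose $T$ large and then $L$ large so that, with probability tending to one,
$$
\|b_T-\tilde b_T\|+\|V_T-\tilde V_T\|\le\alpha,\qquad\|r_T\|^2\le\int_{T-1}^T\|r\|^2\le\alpha^2 .
$$
We have $H\succeq cI$ and $\|f_T\|\ge c$. By Lemma 3(b), the smallest singular value of $J(\tilde b_T)$ is bounded below by a constant independent of $T$ and $L$. Now use (24), Lemma 3(a) and the linearity of $J$ in $b$. They give $c_1>0$, independent of $T$ and $L$, such that with probability tending to one,
$$
\|J(b,V)r\|\ge c_1\|r\|\quad\text{for all $r$, whenever }\|b-\tilde b_T\|+\|V-\tilde V_T\|\le c_1.
$$

Let $\mathsf v^2=\|\dot b\|^2+\langle H\rangle\|\dot V\|^2$. By (23), $\mathsf v^2=-\|r\|\frac d{dt}\|r\|$. Inside the region above, $\mathsf v\ge c\|r\|$. Hence $\|r\|$ decays exponentially there, and $\mathsf v\le-C\frac d{dt}\|r\|$. The length of the path after time $T$ is thus at most $C\alpha$ while it stays in the region. For small $\alpha$ it never leaves.

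The flow therefore converges, with $r_\infty=0$ and
$$
\|b_\infty-\tilde b_T\|+\|V_\infty-\tilde V_T\|\le C\alpha.
$$
The argument for (33) also applies to $b_\infty-\tilde b_T$. The solution of (5) converges as $T\to\infty$ uniformly in $L$, and $\alpha$ is arbitrary. This proves the theorem at $t=\infty$. ∎

## Appendix D. Several Useful Lemmas

**Lemma 4 (Kernel bounds).** Under Assumption 1, the following hold for large $n$.

(a) The matrices $K^\circ_{\cos}=K_{\cos}-\mu\mu^\top$ and $K^\circ_{\sin}=K_{\sin}$ are positive semidefinite, with norm at most $C$. Their training blocks and the matrices $H_\sigma$ have spectra in $[c,C]$. Also $K_\sigma^\circ+\operatorname{diag}(0,I)\succeq cI$ and $\|\mu^{(2)}\|\le C\|\mu^{(1)}\|$.

(b) Let $\Phi'=\sum_\sigma\theta'_\sigma K_\sigma$ with $\theta'_\sigma\asymp1$, and let $M=[-\Phi'_{21}\Phi_{11}'^{-1},\ I]$. Then $\|\Phi'_{2|1}\|+\|M\|+\|M\mu\|\le C$.

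(c) Equation (3) has a unique solution, and $\theta_\sigma\asymp1$. Weights summing to one that solve (3) up to $o(1)$ are within $o(1)$ of $\theta$. Moreover, $\kappa,\varphi,h\asymp1$ and $\psi\le C$. If item 2 of Assumption 1 holds for all columns of $\bar X$, then $\psi\ge c$.

*Proof.* (a) The entries of $\mu$ lie in $[c,1]$, which gives the last bound. Each of the four matrices has the form
$$
\operatorname{diag}(\mu)\Big(\sum_{k\ge1}c_kG^{\circ k}\Big)\operatorname{diag}(\mu),
$$
with $G$ and $\mu$ taken on the relevant points. Here $0\le c_k\le1/(k-1)!$, and $c_k>0$ for all $k$ of one parity. Positivity and the upper bounds follow from $G^{\circ k}\succeq0$ and $\|G^{\circ k}\|\le\|G\|^k$.

Let $\tilde G$ be the Gram matrix of the normalized training points. Then $\sum_j\tilde G_{ij}^2\le C$, so
$$
\sum_{j\ne i}|\tilde G_{ij}|^k\le C(1-c)^{k-2}\le\tfrac12
$$
for all $k$ beyond a constant. For these $k$, $\tilde G^{\circ k}\succeq I/2$, which gives the lower bounds. Finally, for $v=(v_1,v_2)$, the triangle inequality gives $c\|v_1\|\le\|(K_\sigma^\circ)^{1/2}v\|+C\|v_2\|$.

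(b) We have $v_2^\top\Phi'_{2|1}v_2=\min_{v_1}v^\top\Phi'v$, and the minimum is attained at $v=M^\top v_2$. There is a multiple $v_1$ of $\mu^{(1)}$ with $\mu^\top v=0$ and $\|v_1\|\le C\|v_2\|$. So the minimum is at most $C\|v_2\|^2$. By (a), the minimizer satisfies $\|v\|^2+(\mu^\top v)^2\le C\|v_2\|^2$.

(c) Let $l_i$ be the eigenvalues of $[K_{\sin}]_{11}^{-1}[K_{\cos}]_{11}$. All are positive, and all but one lie in $[c,C]$. With $\theta=\theta_{\cos}$, equation (3) reads
$$
\frac1n\sum_i\frac{\theta l_i}{\theta l_i+1-\theta}=\frac12 .
$$
Each summand increases from $0$ to $1$ on $[0,1]$, and all but one have derivative of order one. This proves the claims on $\theta$.

The bounds on $\varphi$, $h$ and $\psi$, and the upper bound on $\kappa$, follow from (a) and (b). For the lower bound on $\psi$, apply the proof of (a) to all columns of $\bar X$. If $y^\perp$ is the part of $y$ orthogonal to $\mu^{(1)}$, Cauchy–Schwarz gives
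$$
y^\top\Phi_{11}^{-1}y\ge\frac{\|y^\perp\|^4}{y^{\perp\top}\Phi_{11}y^\perp}\ge cn.\qquad∎
$$

**Lemma 5 (Stability under weakly small errors).** Let $A$ be a bounded operator between real Hilbert spaces, with weak norms defined as in Appendix C.1. Let $V$ range over a third Hilbert space. Suppose that $\Delta(V)$ is $C_0$-Lipschitz with $\Delta(0)=0$, and that $J(b,V)$ is linear in $b$ with $\|J(b,V)\|\le C_0\|b\|$. On $[0,T]$, let
$$
\dot b=(A+\Delta(V))r,\qquad r=\mathsf y-(A+\Delta(V))^*b,\qquad\dot V=J(b,V)r,\qquad V_0=0 .
$$
Let a second path start at $\tilde b_0=0$ and $\tilde V_0=0$, with $\|\tilde b\|$, $\|\tilde V\|$ and $\int_0^T\|\tilde r\|^2$ at most $C_0$. Suppose that
$$
\dot{\tilde b}=(A+\Delta(\tilde V))\tilde r+e_1,\qquad\tilde r=\mathsf y-(A+\Delta(\tilde V))^*\tilde b+e_2+e_3,
$$
$$
\sup_{\|V'\|\le C_0+1}\|\dot{\tilde V}-J(\tilde b,V')\tilde r\|\le e_4 .
$$
Put
$$
\mathfrak e=\|b_0\|^2+|e_2(0)|_w^2+\int_0^T\big(|e_1|_w^2+|\dot e_2|_w^2+\|e_3\|^2+e_4^2\big).
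$$
There is a constant $C$, depending only on $C_0$ and $T$, such that $\mathfrak e\le1/C$ implies
$$
\sup_{t\le T}\big(\|b-\tilde b\|^2+\|V-\tilde V\|^2\big)+\int_0^T\|r-\tilde r\|^2\le C\mathfrak e .
$$

*Proof.* Write $e_2=A^*a+q$, where $q=(I+A^*A)^{-1}e_2$ and $a=Aq$. Then
$$
\|a\|^2+\|q\|^2=|e_2|_w^2\le C\mathfrak e,\qquad\|\dot a\|\le|\dot e_2|_w .
$$
Set $d=b-\tilde b+a$, $\ \delta=r-\tilde r$ and $\mathcal N=\|d\|^2+\|V-\tilde V\|^2$. Subtracting the two systems gives
$$
A^*d=-\delta-z,\qquad\dot d=A\delta+z'-e_1+\dot a,
$$
where
$$
z=\Delta(V)^*b-\Delta(\tilde V)^*\tilde b+q+e_3,\qquad z'=\Delta(V)r-\Delta(\tilde V)\tilde r.
$$
As long as $\|b-\tilde b\|\le1$ and $\|V-\tilde V\|\le1$, we have
$$
\|z\|\le C\sqrt{\mathcal N+\mathfrak e}+\|e_3\|,\qquad\|z'\|+\|\dot V-\dot{\tilde V}\|\le C\|\delta\|+C\|\tilde r\|\sqrt{\mathcal N+\mathfrak e}+e_4 .
$$
The two terms that involve $A$ satisfy
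$$
\langle d,A\delta\rangle=-\|\delta\|^2-\langle z,\delta\rangle,\qquad|\langle d,e_1\rangle|\le|e_1|_w\big(\|d\|+\|\delta\|+\|z\|\big).
$$
Young's inequality now gives
$$
\dot{\mathcal N}+\|\delta\|^2\le C(1+\|\tilde r\|^2)(\mathcal N+\mathfrak e)+C\big(|e_1|_w^2+|\dot e_2|_w^2+\|e_3\|^2+e_4^2\big).
$$
Since $\mathcal N(0)\le2\mathfrak e$, Gronwall's inequality gives the claimed bound up to the first time that $\|b-\tilde b\|$ or $\|V-\tilde V\|$ reaches one. For small $\mathfrak e$, the same bound shows that this does not happen on $[0,T]$. ∎
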